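# Lipschitz variational inequalities in arbitrary Banach spaces: solvability below the exponent four and exponential complexity above the exponent two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a Lipschitz mapping from a nonempty closed convex subset $C$ of a real Banach space into the dual space. Suppose that $\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^q$ on $C$, where $\eta>0$ and $q\ge2$. We prove that all such variational inequalities are solvable if and only if $q<4$. Neither reflexivity nor compactness is assumed. For $q<4$, a Tseng-type method with an implicit upper-level step then converges strongly for consistent bilevel split variational inequalities with Lipschitz pseudomonotone lower levels. We also study how many evaluations of $F$ are needed, uniformly over all spaces, for normalized bounded problems with condition number $\kappa$. This number is polynomial in $\kappa$ for $q=2$. For $2<q<4$ it is finite, but at least $\exp(c\sqrt\kappa)$ for large $\kappa$ and a fixed accuracy. For $q\ge4$ and large $\kappa$ it is infinite.

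**AMS subject classifications (2020):** Primary 47J20; Secondary 46B20, 47H05, 90C60.

**Keywords:** Bilevel split variational inequality problem; Uniformly monotone mapping; Weak compactness; Oracle complexity.

## 1 Introduction

Let $X_1,X_2$ be real Banach spaces, let $C\subset X_1$ and $Q\subset X_2$ be nonempty, closed and convex, and let $A:X_1\to X_2$ be bounded and linear. For $G:C\to X_1^*$, write
$$\operatorname{Sol}(C,G)=\{x\in C:\langle G(x),y-x\rangle\ge0\text{ for all }y\in C\}.$$
Given $F_i:X_i\to X_i^*$, the split variational inequality problem of Censor, Gibali, and Reich [7] asks for a point of
$$\Omega=\{x\in\operatorname{Sol}(C,F_1):Ax\in\operatorname{Sol}(Q,F_2)\}.$$
Its bilevel version (BSVIP), with upper-level mapping $F:C\to X_1^*$, is
$$\text{Find }x^*\in\Omega\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\Omega.\tag{1}$$

In Hilbert spaces, Huy et al. [12] solved (1) by a self-adaptive form of Tseng's method [22], and Van and Anh [23] added two-step inertia. Both papers take $F$ strongly monotone and Lipschitz. Van and Anh close by asking for an extension to Banach spaces.

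Their hypothesis on $F$ does not allow a substantial extension, because it forces the closed span of $C-C$ to be isomorphic to a Hilbert space. This folklore fact is recalled in the proof of Theorem 4; see [9] for related results on linear operators. The usual replacement, satisfied by the $q$-Laplacian, is
$$\langle F(x)-F(y),x-y\rangle\ge\eta\|x-y\|^q\quad\text{for all }x,y\in C.\tag{2}$$
Two questions then arise, already for $\Omega=C$. Does a Lipschitz problem satisfying (2) have a solution? Can the solution be computed at a cost that does not depend on the space?

The existence theorems of Browder [3] and of Hartman and Stampacchia [11] assume reflexivity or weak compactness. If $F$ is a gradient, its potential is uniformly convex, and such functions are known to impose the required geometry [2, 19]. Both answers are then positive for every $q$, with polynomial cost (Remark 2). Uniformly monotone operators without a potential have been studied mainly in Hilbert spaces; see [15]. We know of no earlier answer to either question for such operators in general Banach spaces when $q>2$.

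In this paper, we answer both questions as follows. The condition number $\kappa$ and the cost are defined in section 5, and the lower bounds hold for large $\kappa$.

| Exponent in (2) | A solution always exists | Evaluations of $F$ for accuracy $1/3$ |
|---|---|---|
| $q=2$ | yes (folklore) | polynomial in $\kappa$ |
| $2<q<4$ | yes | finite, and at least $\exp(c\sqrt\kappa)$ |
| $q\ge4$ | no | unbounded, even over finite-dimensional spaces |

Section 2 collects the tools. Section 3 proves existence for $q<4$ and gives a strongly convergent method for (1). Section 4 shows that the exponent four is sharp, and section 5 proves the complexity bounds.

## 2 Preliminaries

The duality mapping of a Banach space $X$ is $J=\partial(\frac12\|\cdot\|^2)$. Thus $j\in J(x)$ means that $\|j\|=\|x\|$ and $\langle j,x\rangle=\|x\|^2$.

**Definition 1.** A mapping $F:C\to X^*$ is

(i) *$q$-uniformly monotone* if (2) holds for some $\eta>0$;

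(ii) *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$ for $x,y\in C$.

**Lemma 1.** ([13]) If a bounded closed convex set is not weakly compact, then it contains a sequence $\{e_i\}$ such that, for some $\theta>0$,
$$\operatorname{dist}\big(\operatorname{conv}\{e_i:i\le k\},\operatorname{conv}\{e_i:i>k\}\big)\ge\theta\quad\text{for all }k.$$

**Lemma 2.** ([3, 11]) If $K$ is nonempty, convex and weakly compact, and $F:K\to X^*$ is monotone and continuous, then $\operatorname{Sol}(K,F)\ne\emptyset$.

**Lemma 3.** ([1, Chapter 5]) If $W$ is nonempty, convex and weakly compact and $\rho>0$, then some $x\in W$ lies outside $\overline{\operatorname{conv}}\{w\in W:\|w-x\|>\rho\}$.

The next lemma replaces the metric projection, which need not exist.

**Lemma 4.** Let $K\subset X$ be nonempty, closed and convex, and let $y\in X$, $g\in X^*$, $\varepsilon>0$. There is a pair $(z,j)\in K\times X^*$ with
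$$\operatorname{dist}(j,J(y-z))\le\varepsilon,\qquad\langle j-g,w-z\rangle\le0\quad\text{for all }w\in K.\tag{3}$$

*Proof.* By Ekeland's principle [10], some $z\in K$ minimizes $\langle g,w\rangle+\frac12\|w-y\|^2+\varepsilon\|w-z\|$ over $w\in K$. Apply the sum rule for convex subdifferentials. □

We write $\Pi_K^\varepsilon(y,g)$ for the set of pairs satisfying (3).

## 3 The algorithm and convergence analysis

**Assumption 1.**

$A_1$) $F:C\to X_1^*$ is Lipschitz and $q$-uniformly monotone, with $2\le q<4$.

$A_2$) $F_1$ and $F_2$ are Lipschitz, and are pseudomonotone on $C$ and $Q$, respectively.

$A_3$) $\Omega\ne\emptyset$.

**Algorithm 1**

**Step 0.** Choose $\lambda_{1,0},\lambda_{2,0}>0$, $\sigma\in(0,1)$, bounded real sequences $\{\alpha_n\},\{\beta_n\}$, positive numbers $\varepsilon_n\to0$, and $x^{-2},x^{-1}\in X_1$. Put $K_1=C$, $K_2=Q$, $C_0=C$ and $n=0$.

**Step 1.** Find $x^n\in C_n$ with $\langle F(x^n),x-x^n\rangle\ge-\varepsilon_n$ for all $x\in C_n$.

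**Step 2.** Put $y_1^n=x^n+\alpha_n(x^n-x^{n-1})+\beta_n(x^{n-2}-x^{n-1})$ and $y_2^n=Ay_1^n$.

**Step 3.** For $i=1,2$, choose $(z_i^n,j_i^n)\in\Pi_{K_i}^{\varepsilon_n}(y_i^n,\lambda_{i,n}F_i(y_i^n))$ and put
$$d_i^n=j_i^n-\lambda_{i,n}\big(F_i(y_i^n)-F_i(z_i^n)\big),\qquad
\lambda_{i,n+1}=\min\Big\{\lambda_{i,n},\frac{\sigma\|y_i^n-z_i^n\|}{\|F_i(y_i^n)-F_i(z_i^n)\|}\Big\}.$$
A fraction with zero denominator is read as $+\infty$.

**Step 4.** Put $C_{n+1}=\{x\in C_n:\langle d_1^n,x-z_1^n\rangle\le0,\ \langle d_2^n,Ax-z_2^n\rangle\le0\}$. Increase $n$ by one and return to Step 1.

**Remark 1.** Steps 2 and 3 follow [12, 22, 23], and the shrinking sets follow [21]. Unlike [23], we need no weak continuity of $F_1,F_2$, but our upper-level step is implicit. The main difficulty is to obtain compactness, which the next lemma does. Its proof uses the spreading limits of Brunel and Sucheston [4], applied to $F$ as well as to the norm.

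**Lemma 5.** Let $K$ be a bounded closed convex subset of a Banach space $X$. If there is an $L$-Lipschitz, $q$-uniformly monotone $F:K\to X^*$ with $2\le q<4$, then $K$ is weakly compact.

*Proof.* Suppose not, and take $\{e_i\}$ and $\theta$ from Lemma 1. Put $R=\sup_i\|e_i\|$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and write $\operatorname{Lim}=\lim_{t_1\to\mathcal U}\cdots\lim_{t_p\to\mathcal U}$. Only tuples with $t_1<\dots<t_p$ affect this limit.

Let $s_1<\dots<s_p$ be real numbers. For a signed measure $\nu=\sum\nu_i\delta_{s_i}$ and a probability measure $\mu=\sum\mu_i\delta_{s_i}$, define
$$[\nu]=\operatorname{Lim}\Big\|\sum_i\nu_ie_{t_i}\Big\|,\qquad
G_\mu(s_k)=\operatorname{Lim}\Big\langle F\Big(\sum_i\mu_ie_{t_i}\Big),e_{t_k}\Big\rangle.$$
Adding points of weight zero changes neither value. Hence $G_\mu$ is defined on all of $\mathbb R$. Both quantities depend only on the weights and on the order of the points. Passing to the limit in the hypotheses gives
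$$\int(G_\mu-G_{\mu'})\,d(\mu-\mu')\ge\eta[\mu-\mu']^q,\qquad
\Big|\int(G_\mu-G_{\mu'})\,d\nu\Big|\le L[\mu-\mu'][\nu].\tag{4}$$

*A limiting profile.* Let $\mu$ be uniform on $n$ points. Denote by $a_i$ the value of $G_\mu$ at the $i$th atom. Denote by $b_j$ its value at a non-atom with exactly $j$ atoms to the left. These numbers depend only on $n$ and the index.

Move the $i$th atom slightly to the right or to the left, and use the second inequality in (4) with $\nu$ the unit mass at its old position. This gives
$$|a_i-b_{i-1}|,\ |a_i-b_i|\le2LR^2/n.$$
The piecewise linear functions with $\varphi_n(j/n)=b_j$ are therefore uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly on $[0,1]$ to a function $\varphi$.

*Two inequalities for the profile.* Let $j+km\le n$. Place, from left to right, $j$ points, then blocks $P_1,P_1',\dots,P_k,P_k'$ of $m$ points each, and then $n-j-km$ points. Let $\mu$ be uniform on the outer points and the blocks $P_l$. Let $\mu'$ be uniform on the outer points and the blocks $P_l'$. Then
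$$[\mu-\mu']=\frac mn\Lambda_{k,m},\qquad\text{where }\Lambda_{k,m}=\Big[\sum_{l=1}^k(\operatorname{unif}P_l-\operatorname{unif}P_l')\Big].$$
This number does not depend on $j$. Moreover, $\Lambda_{k,m}\le2Rk$ and $\Lambda_{1,m}\ge\theta$. The first inequality in (4) reads
$$\eta\Big(\frac mn\Lambda_{k,m}\Big)^q\le\frac1n\sum_{l=0}^{k-1}\sum_{i=1}^m\big(2a_{j+lm+i}-b_{j+lm}-b_{j+(l+1)m}\big).\tag{5}$$

Between $P_l$ and $P_l'$, the function $G_\mu-G_{\mu'}$ equals $b_{j+lm}-b_{j+(l-1)m}$. Immediately after $P_l'$, it equals zero. Let $\nu$ have $m$ atoms of weight $1/m$ in each gap of the first kind, and $m$ atoms of weight $-1/m$ in each gap of the second kind. Then $[\nu]=\Lambda_{k,m}$, and the second inequality in (4) telescopes to
$$|b_{j+km}-b_j|\le L\frac mn\Lambda_{k,m}^2.\tag{6}$$

Fix $k$ and $0<\delta\le1/k$. Take $m=\lfloor\delta n\rfloor$ and $j=\lfloor sn\rfloor$, and pass to a further subsequence on which $\Lambda_{k,m}$ tends to some $\Lambda$. For every $s\in[0,1-k\delta]$, inequalities (5) and (6) give
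$$\eta(\delta\Lambda)^q\le\sum_{l=0}^{k-1}E_\delta(s+l\delta),\qquad|\varphi(s+k\delta)-\varphi(s)|\le L\delta\Lambda^2,\tag{7}$$
where
$$E_\delta(s)=2\int_s^{s+\delta}\varphi-\delta\big(\varphi(s)+\varphi(s+\delta)\big).$$

*Comparison.* For $k=1$ we have $\Lambda\ge\theta$, so $E_\delta>0$ and $\varphi$ is not constant. Choose $s_0$ and $\tau\in(0,\frac12]$ with $\omega=|\varphi(s_0+\tau)-\varphi(s_0)|>0$. For $\delta=\tau/k$, the second inequality in (7) yields $(\delta\Lambda)^2\ge\omega\delta/L$.

Fix a smooth probability density $\chi$ supported in $(0,\frac12)$, and put $\chi_l=\chi(\cdot-l\delta)$. For $0\le l<k$,
$$\int\chi(s)E_\delta(s+l\delta)\,ds=\int_0^1\varphi(t)\Big(2\int_{t-\delta}^t\chi_l-\delta\chi_l(t)-\delta\chi_l(t-\delta)\Big)dt\le\frac{\delta^3}6\|\varphi\|_\infty\|\chi''\|_\infty,$$
by the error bound for the trapezoidal rule. Averaging the first inequality in (7) against $\chi$, we obtain
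$$\eta(\omega\delta/L)^{q/2}\le\tfrac\tau6\|\varphi\|_\infty\|\chi''\|_\infty\,\delta^2.$$
Since $q<4$, this fails as $k\to\infty$. □

**Theorem 1.** Let $C$ be a nonempty closed convex subset of a real Banach space $X$. If $F:C\to X^*$ is Lipschitz and $q$-uniformly monotone with $2\le q<4$, then $\operatorname{Sol}(C,F)$ consists of exactly one point.

*Proof.* Fix $x_0\in C$ and $R>(\|F(x_0)\|/\eta)^{1/(q-1)}$. By Lemmas 5 and 2, the problem on $\{x\in C:\|x-x_0\|\le R\}$ has a solution $x$. By (2),
$$\eta\|x-x_0\|^q\le\langle F(x_0),x_0-x\rangle,$$
so $\|x-x_0\|<R$. By convexity, $x$ solves the problem on $C$. Uniqueness follows from (2). □

**Theorem 2.** Under Assumption 1, Algorithm 1 is well defined, and $\{x^n\}$ converges strongly to the unique solution of (1).

*Proof.* Let $p\in\operatorname{Sol}(K_i,F_i)$. Pseudomonotonicity gives $\langle F_i(z_i^n),p-z_i^n\rangle\le0$. Together with (3), this gives $\langle d_i^n,p-z_i^n\rangle\le0$. Hence $\Omega\subset C_n$ for all $n$, and Step 1 is possible by Theorem 1.

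Let $\bar x$ be the solution for $F$ on $C_\infty=\bigcap_nC_n$. Then
$$\eta\|x^n-\bar x\|^q\le\varepsilon_n+\langle F(\bar x),\bar x-x^n\rangle.$$
Thus $\{x^n\}$ is bounded, and it is relatively weakly compact by Lemma 5. Its weak cluster points lie in $C_\infty$, so the upper limit of the right-hand side is nonpositive. Therefore $x^n\to\bar x$, and $y_i^n\to p_i$, where $p_1=\bar x$ and $p_2=A\bar x$.

Fix $i$ and put $r_n=\|y_i^n-z_i^n\|$. As $F_i$ is Lipschitz, $\lambda_{i,n}$ decreases to a positive limit. For any $\sigma'\in(\sigma,1)$ and all large $n$, it follows that $\lambda_{i,n}\|F_i(y_i^n)-F_i(z_i^n)\|\le\sigma'r_n$. Since $\bar x\in C_{n+1}$,
$$(1-\sigma')r_n^2-\varepsilon_nr_n\le\langle d_i^n,y_i^n-z_i^n\rangle\le\langle d_i^n,y_i^n-p_i\rangle\le(2r_n+\varepsilon_n)\|y_i^n-p_i\|.$$
Hence $r_n\to0$, $z_i^n\to p_i$ and $j_i^n\to0$. Passing to the limit in (3) gives $p_i\in\operatorname{Sol}(K_i,F_i)$. So $\bar x\in\Omega\subset C_\infty$, and $\bar x$ solves (1). Uniqueness follows from (2). □

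## 4 Sharpness of the exponent four

For $h\in\mathbb R^N$, write $h(I)=\sum_{i\in I}h_i$ and $\hat h_i=h_1+\dots+h_i$, with $\hat h_0=0$. Put $\|h\|_s=\max_i|\hat h_i|$. Let $Y_N$ be $\mathbb R^N$ with the norm
$$\|h\|=\inf\Big\{\sum_j\sqrt{\|h^j\|_1\|h^j\|_s}:h=\sum_jh^j\text{ (a finite sum)}\Big\}.\tag{8}$$
This is a real interpolation norm of the kind studied by Pisier and Xu [18]. It satisfies $\|h\|_s\le\|h\|\le\|h\|_1$.

Let $\Delta_N$ be the probability simplex, and let $\Sigma_N=\{x:x_i>0,\ \sum x_i\le1\}$. Put
$$\operatorname{bv}(f)=|f_N|+\sum_{i<N}|f_i-f_{i+1}|.$$

**Lemma 6.** Let $G:\Sigma_N\to\mathbb R^N$ be of class $C^1$, with $G(tx)\to0$ as $t\downarrow0$. Suppose that every row and column $f$ of every Jacobian $G'(x)$ has $\operatorname{bv}(f)\le M$. Then $G$ extends to an $M$-Lipschitz mapping from $\Delta_N\subset Y_N$ to $Y_N^*$, bounded by $M$.

*Proof.* Summation by parts gives $|\langle f,h\rangle|\le\operatorname{bv}(f)\|h\|_s$. Therefore $|\langle G'(x)h,k\rangle|$ is at most $M\|h\|_1\|k\|_s$ and at most $M\|h\|_s\|k\|_1$. Take the geometric mean and use bilinearity and (8). This gives $|\langle G'(x)h,k\rangle|\le M\|h\|\|k\|$. Now integrate along segments. □

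Our examples come from one construction. Given convex $C^2$ functions $\Psi_1,\dots,\Psi_N$ on the open orthant, put
$$G_\Psi(x)=\sum_tx_t\nabla\Psi_t(x)-(\Psi_t(x))_{t=1}^N.\tag{9}$$
This is the saddle operator [20] of the Lagrangian $\sum_tm_t\Psi_t(x)$, restricted to $m=x$. Its Jacobian is
$$G_\Psi'(x)=S+E^{\mathsf T}-E,\qquad S=\sum_tx_t\nabla^2\Psi_t(x),\quad E_{ts}=\partial_s\Psi_t(x).\tag{10}$$
The symmetric part is $S$, so $G_\Psi$ is monotone. The first choice of $\Psi$ below was suggested by an integral identity for random walks on the line in [8].

**Lemma 7.** Let $\Psi_t(x)=\hat x_{t-1}^2+\hat x_t^2$. On $\Delta_N$, the mapping $G_\Psi$ is $16$-Lipschitz, is bounded by $16$, and satisfies (2) with $q=4$ and $\eta=5^{-4}$.

*Proof.* We have $E_{ts}=2\hat x_{t-1}1_{s<t}+2\hat x_t1_{s\le t}$. The rows of $E$ and $S$ have $\operatorname{bv}\le4$. The columns of $E$ are nondecreasing with values in $[0,4]$, so they have $\operatorname{bv}\le8$. Thus Lemma 6 applies with $M=16$.

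Let $x,y\in\Delta_N$ and $h=x-y\ne0$. Integrating (10), we can write
$$a^2=\langle G_\Psi(x)-G_\Psi(y),h\rangle=\sum_t(x_t+y_t)(\hat h_{t-1}^2+\hat h_t^2)\ge\sum_t|h_t|\max\{\hat h_{t-1}^2,\hat h_t^2\}$$
with $a>0$. Let $\pi_j$ be the projection of $\mathbb R$ onto $[-2^ja,2^ja]$. Decompose $h=\sum_{j\ge0}h^j$, where $h^0$ has partial sums $\pi_0(\hat h_t)$ and, for $j\ge1$, $h^j$ has partial sums $(\pi_j-\pi_{j-1})(\hat h_t)$.

Then $\|h^0\|_1\le2$ and $\|h^0\|_s\le a$. For $j\ge1$, we have $|h_t^j|\le|h_t|$, and $h_t^j=0$ unless $\max\{|\hat h_{t-1}|,|\hat h_t|\}>2^{j-1}a$. Hence $\|h^j\|_1\le4^{1-j}$, while $\|h^j\|_s\le2^{j-1}a$. By (8),
$$\|h\|\le\sqrt a\Big(\sqrt2+\sum_{j\ge1}2^{(1-j)/2}\Big)\le5\sqrt a.\qquad\square$$

**Theorem 3.** There are a separable Banach space $Y$, a nonempty bounded closed convex set $C\subset Y$, and a Lipschitz mapping $F:C\to Y^*$ that is $q$-uniformly monotone for every $q\ge4$, such that
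$$\sup_{y\in C}\langle F(x),x-y\rangle\ge2\quad\text{for all }x\in C.$$
In particular, $\operatorname{Sol}(C,F)=\emptyset$, and Theorems 1 and 2 fail for every $q\ge4$.

*Proof.* Let $Y$ be the completion of the finitely supported sequences under (8), and let $C$ be the closure of $\bigcup_N\Delta_N$. The mappings in Lemma 7 are consistent as $N$ increases, and their constants do not depend on $N$. They therefore define a Lipschitz, $4$-uniformly monotone $F:C\to Y^*$. Since $C$ is bounded, (2) also holds for all $q>4$.

Let $x\in\Delta_N$, and let $e_t$ be a coordinate vector with $t>N$. By (9), $\langle F(x),x\rangle=\sum_ix_i\Psi_i(x)\ge0$ and $\langle F(x),e_t\rangle=-2$. So the stated inequality holds on a dense subset of $C$. Its left-hand side is continuous in $x$, so it holds on $C$. For Theorem 2, take $F_1=F_2=0$ and $Q=X_2$. □

## 5 Applications to the complexity of the upper-level problem

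**Definition 2.** Let $C$ be a nonempty closed convex subset of the unit ball of a Banach space $X$. Denote by $\mathcal F_q(C,\kappa)$ the class of $1$-Lipschitz mappings $F:C\to X^*$ that are bounded by $1$ and satisfy (2) with $\eta=1/\kappa$.

A *method* knows $X,C,q,\kappa,\varepsilon$, evaluates $F$ at adaptively chosen points of $C$, and returns a point of $C$. All other computation is free. It has *accuracy* $\varepsilon$ if its output is within $\varepsilon$ of the solution for every solvable member of the class.

Let $\mathcal N_q(\kappa,\varepsilon)$ be the least $n\le\infty$ such that every pair $(X,C)$ admits a deterministic method of accuracy $\varepsilon$ using at most $n$ evaluations.

For the lower bound, we bring the exponent in Lemma 7 down to any $q>2$ while losing only a factor $(\log\log N)^2$ in the condition number. Let $V(h)^2$ be the maximum of $\sum h(I)^2$ over families of disjoint intervals of $\{1,\dots,N\}$.

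**Lemma 8.** For each $\beta\in(0,1)$, there is $K_\beta$, independent of $N$, such that $\|h\|\le K_\beta V(h)^{1-\beta}$ whenever $\|h\|_1\le2$.

*Proof.* Assume $V=V(h)>0$, and note that $V\le2$. Given $\rho>0$, scan the coordinates from left to right, closing an interval $I$ as soon as $|h(I)|\ge\rho$. Let $h^\rho$ carry the weight $h(I)$ at the right endpoint of each closed interval, and vanish elsewhere. Then
$$\|h-h^\rho\|_s\le\rho,\qquad\|h^\rho\|_1\le\min\{2,V^2/\rho\},\qquad h^{2V}=0.$$
By (8), $\|h^{\rho/2}-h^\rho\|\le3V$, and $\|h-h^\rho\|\le2V$ if $\rho\le V^2$. Telescoping gives $\|h\|\le V(2+3\lceil\log_2(2/V)\rceil)$. □

The next construction views an order of length $N$ through the depths of common ancestors in a binary tree. A similar reduction is used in differential privacy [5]. The dyadic splitting of the depths is the Rademacher–Menshov device.

**Lemma 9.** Let $q>2$. There is $K_q$ such that $\mathcal F_q(\Delta_N,K_qr^2)\ne\emptyset$ for every integer $r\ge1$, where $N=2^{2^r}$ and $\Delta_N\subset Y_N$.

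*Proof.* Fix $\beta\in(0,1)$ and put $\gamma=1-\beta$. The constants $c,K>0$ below depend only on $\beta$.

Call the dyadic subintervals of $\{1,\dots,N\}$ *nodes*. They form a binary tree of depth $2^r$. For $0\le l\le r$, an *$l$-pair* consists of nodes $u\supset v$ at depths $i2^l$ and $(i+1)2^l$, for some $i$. For nodes $u\supset v$, let $P^-$ and $P^+$ be the parts of $u$ to the left and right of $v$. Define
$$\Psi_t^l(x)=\sum_{l\text{-pairs }(u,v),\ t\in v}\frac{x(P^-)^2+x(P^+)^2}{x(u)^\gamma},\qquad G(x)=x+\sum_{l=0}^rG_{\Psi^l}(x).$$
The Hessian of $(a,p)\mapsto a^2p^{-\gamma}$ in the direction $(\dot a,\dot p)$ is
$$p^{-\gamma}\Big(2\dot a^2-4\gamma\frac ap\dot a\dot p+\gamma(\gamma+1)\frac{a^2}{p^2}\dot p^2\Big)\ge\beta p^{-\gamma}\dot a^2.\tag{11}$$
In particular, each $\Psi_t^l$ is convex.

*Lipschitz continuity.* Fix $l$, $x\in\Sigma_N$ and an index $s$. Let $u_0\supset u_1\supset\dots$ be the nodes containing $s$ at depths divisible by $2^l$. Put
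$$p_i=x(u_i),\qquad w_i=(p_i-p_{i+1})p_i^{-\gamma}.$$
Then $\sum_iw_i\le\int_0^1p^{-\gamma}dp=1/\beta$. We bound the rows and columns in (10) for $\Psi=\Psi^l$.

(a) Row $s$ of $E$ is $\nabla\Psi_s^l$. Its $i$th term combines three indicators of intervals, with coefficients of total absolute value at most $3w_i$. So this row has $\operatorname{bv}\le6/\beta$.

(b) Column $s$ of $E$ is $\sum_ig_i$, where $g_i$ comes from the pairs with $u=u_i$ and vanishes outside $u_i$. On $u_{i+1}$, the function $g_i$ is constant and $|g_i|\le w_i$.

Let $t\in u_i$ lie to the left of $u_{i+1}$. For the pair $(u_i,v)$ with $t\in v$, put $a=x(P^-)$ and $b=x(P^+)$. Then
$$g_i(t)=p_i^{-\gamma}\big(2b-\gamma(a^2+b^2)/p_i\big).$$
Here $a$ and $p_i-b$ are monotone in $t$ and lie in $[0,p_i-p_{i+1}]$. The part to the right of $u_{i+1}$ is symmetric. Hence
$$\operatorname{bv}\big(g_i-(2-\gamma)p_i^\beta1_{u_i\setminus u_{i+1}}\big)\le Kw_i.$$
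The function $\sum_ip_i^\beta1_{u_i\setminus u_{i+1}}$ has values in $[0,1]$ and is monotone on each side of $s$. So the column has $\operatorname{bv}\le K$.

(c) Row $s$ of $S$ is a sum over the pairs $(u_i,v)$, with weights $x(v)$. By the formula in (11), a pair with $v\ne u_{i+1}$ contributes a vector with $\operatorname{bv}\le Kx(v)p_i^{-\gamma}$. These weights sum to $p_i-p_{i+1}$. If $v=u_{i+1}$, then $s\notin P^\pm$, so every remaining term has a factor $x(P^\pm)/p_i$. That pair also contributes at most $Kw_i$. So the row has $\operatorname{bv}\le K$.

By Lemma 6, $G$ is $Kr$-Lipschitz and bounded by $Kr$ on $\Delta_N$.

*Uniform monotonicity.* By (10) and (11),
$$D_x(h):=\langle G'(x)h,h\rangle\ge\sum_ih_i^2+\beta\sum_{l=0}^r\sum_{l\text{-pairs}}\frac{x(v)}{x(u)^\gamma}\big(h(P^-)^2+h(P^+)^2\big).$$
Fix $\delta\in(0,1]$ and put $\ell=2+\log_2(1/\delta)$. Call nodes $u\supset v$ *close* if $x(v)\ge\frac12\max\{x(u),\delta\}$. In that case $x(v)x(u)^{-\gamma}\ge\delta^\beta/2$. Call an interval *good* if it is a singleton or a part $P^\pm$ of a close $l$-pair. Call it *small* if its $x$-mass is at most $\delta$. Then
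$$\sum_{I\text{ good}}h(I)^2\le K\delta^{-\beta}D_x(h).\tag{12}$$

We claim that every interval is a disjoint union of at most $Kr\ell^2$ good intervals and at most $K\ell$ small intervals. This is shown in three steps.

First, let $u\supset v$ be close. Split the range of depths between them into at most $2(r+1)$ dyadic ranges. The resulting pairs are close. Thus each of $P^\pm$ is a union of at most $2(r+1)$ good intervals.

Second, consider a node. Descend from it through heavier children until a leaf or a small node is reached. Each edge of this path is close. Traverse the path by jumping to the last node close to the current one. Every two jumps at least halve the mass, unless the path ends. So the node is a union of at most $Kr\ell$ good intervals and at most one small interval.

Third, consider an initial segment of a node. Descend toward the last point of the segment, with the same stopping rule. In each round, jump to the last close node, and then take one more edge if the path has not ended. Each complete round at least halves the mass, so there are at most $\ell$ rounds. The segment consists of the left parts of the jumps, at most one sibling node per round, and one singleton or small interval. The first two steps give the claim for initial segments. Final segments are symmetric. Every interval that is not a singleton is the union of a final segment and an initial segment of two sibling nodes, so the claim follows.

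Suppose now that $|h_i|\le4x_i$ for all $i$. Disjoint small intervals then satisfy $\sum h(I)^2\le16\delta$. Apply the claim to each member of a disjoint family of intervals. The Cauchy–Schwarz inequality and (12) give
$$V(h)^2\le Kr\ell^2\delta^{-\beta}D_x(h)+K\ell\delta\le K'r\delta^{-2\beta}D_x(h)+K'\delta^{1-\beta},$$
where $K'\ge2$ depends only on $\beta$. If $0<V(h)\le2$, choose $\delta^{1-\beta}=V(h)^2/(2K')$. This yields
$$D_x(h)\ge\frac cr\,V(h)^{2+4\beta/(1-\beta)}.\tag{13}$$

Let $y,z\in\Delta_N$ have positive coordinates, and put $h=z-y$. Inequality (13) applies at $x=y+th$ for $t\in[\frac14,\frac34]$, and $D_x(h)\ge0$ on the rest of the segment. By Lemma 8,
$$\langle G(z)-G(y),h\rangle\ge\frac cr\|h\|^{q_\beta},\qquad q_\beta=\frac{2+2\beta}{(1-\beta)^2}.$$
This extends to $\Delta_N$ by continuity. Choose $\beta$ with $q_\beta\le q$, use $\|h\|\le2$, and divide $G$ by $Kr$. □

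We next hide the solution at the end of a random branch. Revealing one link of a chain per query is a standard technique; see [6, 17].

**Lemma 10.** Let $N=2^d$ with $d\ge10n^2$, and suppose that $G\in\mathcal F_q(\Delta_N,\kappa)$. Then no method with fewer than $n$ evaluations has accuracy $1/3$ on $\mathcal F_q(\Delta_N,224\kappa)$. A randomized method with that budget fails with probability at least $3/4$ on some member of this class.

*Proof.* Put $b=3n+7$ and $I_0=\{1,\dots,N\}$. For $1\le j\le n$, choose $I_j$ uniformly among the $2^b$ nodes that lie $b$ levels below $I_{j-1}$.

For $0\le j<n$, put $\tau_j=4^{j-n}/32$. Choose a convex $C^2$ function $\phi_j$ with $\phi_j=0$ on $[0,\tau_j]$, $\phi_j'=1$ on $[2\tau_j,\infty)$, and $\phi_j''\le2/\tau_j$. With $p_j=x(I_j)$ and $c_j=\phi_j'(p_j)$, define
$$T(x)=\sum_{j=0}^{n-1}\big(p_{j+1}c_j1_{I_j}-\phi_j(p_j)1_{I_{j+1}}\big).$$
This is (9) with $\Psi_t=\sum_{j:\,t\in I_{j+1}}\phi_j(p_j)$, so $T$ is monotone.

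Let $\rho(t)=\max\{j:t\in I_j\}$. The entry $(s,t)$ of $T'(x)$ is
$$\operatorname{sign}(\rho(t)-\rho(s))\,c_{\min\{\rho(s),\rho(t)\}}+\sum_jp_{j+1}\phi_j''(p_j)1_{I_j}(s)1_{I_j}(t),$$
where $c_n=0$. The ratios $p_j/\tau_j$ fall by a factor of at least four at each step. Hence $c_j$ is nonincreasing, and the last sum has at most one nonzero term, with coefficient at most $4$. The first term is skew-symmetric and monotone in $\rho(t)$, and $\rho$ is unimodal. So Lemma 6 applies with $M=5+8=13$. Consequently,
$$F=\tfrac1{14}\big(T+\tfrac1{16}G\big)\in\mathcal F_q(\Delta_N,224\kappa).$$

We locate its solution $x^*$. Note that $0\le c_jp_j-\phi_j(p_j)\le2\tau_j$. For $x\in\Delta_N$ and a coordinate vector $e_t$ with $t\in I_n$,
$$\langle T(x),x-e_t\rangle=\sum_jc_j(p_j-p_{j+1})-\sum_j(1-p_{j+1})\big(c_jp_j-\phi_j(p_j)\big)\ge1-p_n-4\sum_j\tau_j.$$
Here the first sum was telescoped up to the first index with $c_j<1$. At $x=x^*$, the left-hand side is at most $1/8$. Since $\sum_j\tau_j\le1/96$, we get $x^*(I_n)\ge5/6$.

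Consider a method with queries $x^1,\dots,x^{n-1}$ and output $x^n$. Simulate it by answering the $k$th query using $G$ and only the terms $j<k$ of $T$. In this simulation, $x^k$ depends only on $I_0,\dots,I_{k-1}$ and on the random seed. By Markov's inequality,
$$\Pr\{x^k(I_k)>\tau_0\text{ for some }k\le n\}\le n2^{-b}/\tau_0\le\tfrac14.$$
Outside this event, all omitted terms vanish, so the simulation is the true run. In that case
$$\|x^n-x^*\|\ge\tfrac12|(x^n-x^*)(I_n)|\ge\tfrac12\big(\tfrac56-\tau_0\big)>\tfrac13.\qquad\square$$

For the upper bound, fix $\theta>0$. A *slice* of a convex set $K$ is a set $\{x\in K:\langle f,x\rangle>a\}$ with $f\in X^*$. Let $K'$ be what remains after all slices of diameter at most $\theta$ are removed, and let $K^{(n)}$ be the $n$th iterate; compare [19]. This operation preserves convexity and inclusions.

**Lemma 11.** Let $2\le q<4$. There is $n=n(q,\kappa,\theta)$ such that $C^{(n)}=\emptyset$ whenever $\mathcal F_q(C,\kappa)\ne\emptyset$.

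*Proof.* Otherwise, there are sets $C_n$ with $C_n^{(n)}\ne\emptyset$ and mappings $G_n\in\mathcal F_q(C_n,\kappa)$. Form the ultraproduct of the ambient spaces along a free ultrafilter $\mathcal U$. The mappings $G_n$ induce a Lipschitz, $q$-uniformly monotone mapping on the closure of the ultraproduct of the $C_n$. By Lemma 5, that set is weakly compact.

Let $W$ consist of the classes of sequences $(w_n)$ with $w_n\in C_n^{(k_n)}$ and $\lim_{\mathcal U}k_n=\infty$. It is nonempty and convex. Apply Lemma 3 to $\overline W$ with $\rho=\theta/4$. We obtain a point outside a weakly compact convex set. The functionals induced by bounded sequences $(f_n)$ separate points of the ultraproduct. By compactness, one of them, say $f$, strictly separates this point from that set. Thus $W$ has a nonempty slice $\{f>a\}$ of diameter at most $\theta/2$.

Take $w=(w_n)$ in this slice, and put $c=(f(w)-a)/2$. For $\mathcal U$-almost all $n$, the slice $\{f_n>f_n(w_n)-c\}$ of $C_n^{(k_n-1)}$ contains the point $w_n\in C_n^{(k_n)}$. It therefore contains two points at distance greater than $\theta$. Their classes lie in the chosen slice of $W$, a contradiction. □

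**Theorem 4.** Let $\kappa\ge2$ and $\varepsilon\in(0,1)$.

(i) $\mathcal N_2(\kappa,\varepsilon)=O(\kappa^4\log(\kappa/\varepsilon))$.

(ii) If $2<q<4$, then $\mathcal N_q(\kappa,\varepsilon)<\infty$. Moreover, there are $c_q,\kappa_q>0$ such that
$$\mathcal N_q(\kappa,1/3)\ge\exp(c_q\sqrt\kappa)\quad\text{for all }\kappa\ge\kappa_q.$$

(iii) If $q\ge4$, then $\mathcal N_q(\kappa,1/3)=\infty$ for all sufficiently large $\kappa$.

The lower bounds use only finite-dimensional spaces. They also hold for randomized methods with success probability $1/2$.

*Proof.* (i) Fix one $G\in\mathcal F_2(C,\kappa)$, independently of the unknown $F$. For a finite set $B\subset C$, consider $G$ on $\operatorname{conv}B$, with its values restricted to $\operatorname{span}(B-B)$. By Rademacher's theorem, it is differentiable at some relative interior point. The symmetric part of the derivative defines a Hilbert norm with
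$$\kappa^{-1}\|h\|^2\le|h|^2\le\|h\|^2.$$
An ultrafilter limit over $B$ gives such a norm on $\overline{\operatorname{span}}(C-C)$. In this norm, every $F$ in the class is $\kappa$-Lipschitz and $\kappa^{-1}$-strongly monotone. The projected iteration with step $\kappa^{-3}$ therefore contracts by the factor $(1-\kappa^{-4})^{1/2}$.

(ii) For the lower bound, let $r$ be the largest integer with $224K_qr^2\le\kappa$. Lemmas 9 and 10 give $\mathcal N_q(\kappa,1/3)\ge\lfloor\sqrt{2^r/10}\rfloor$.

For finiteness, we combine a rank argument in the manner of Littlestone [14] with an accuracy certificate [16]. Put $\theta=\varepsilon^q/(2\kappa)$ and $Z_1=C$. While $Z_i\ne\emptyset$, let $K_i$ be its last nonempty derived set. The midpoint of any two points of $K_i$ lies in a slice of diameter at most $\theta$, and that slice contains one of the two points. Hence $\operatorname{diam}K_i\le2\theta$. Evaluate $F$ at some $x^i\in K_i$, and put
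$$Z_{i+1}=\{z\in Z_i:\langle F(x^i),x^i-z\rangle>2\theta\}.$$
This convex set misses $K_i$, so it has fewer nonempty derived sets than $Z_i$. By Lemma 11, $Z_{m+1}=\emptyset$ for some $m\le n(q,\kappa,\theta)$.

The convex set $\{(\langle F(x^i),x^i-z\rangle)_{i\le m}:z\in C\}$ then misses $(2\theta,\infty)^m$. By separation, there are weights $\lambda_i\ge0$ with sum one such that
$$\sum_i\lambda_i\langle F(x^i),x^i-z\rangle\le2\theta\quad\text{for all }z\in C.$$
Return $\bar x=\sum_i\lambda_ix^i$. Taking $z=x^*$ and using (2), we find
$$\|\bar x-x^*\|^q\le\sum_i\lambda_i\|x^i-x^*\|^q\le2\kappa\theta=\varepsilon^q.$$

(iii) By Lemma 7, $\mathcal F_q(\Delta_N,2^q5^4)\ne\emptyset$ for every $N$. Apply Lemma 10 with $n$ arbitrarily large. □

**Remark 2.** Neither the failure of existence nor the exponential cost can occur for gradients. Suppose that $F\in\mathcal F_q(C,\kappa)$ has a potential $f$. Then
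$$f(y)\ge f(x)+\langle F(x),y-x\rangle+\frac{\|y-x\|^q}{q\kappa}.$$
Minimizing sequences are Cauchy, so a solution exists.

Put $c=(\theta/2)^q/(2q\kappa)$, and let $K\subset C$ be convex. If $x\in K$ and $f(x)>\sup_Kf-c$, then the slice $\{y\in K:\langle F(x),y-x\rangle>-c\}$ has diameter at most $\theta$. So each derivation lowers $\sup f$ by at least $c$. The oscillation of $f$ on $C$ is at most $2$, and the method in (ii) stops within $1+2/c$ evaluations. For every fixed $q\ge2$, this is polynomial in $\kappa$ and $1/\varepsilon$.

## 6 Conclusions

For a Lipschitz upper-level mapping that is $q$-uniformly monotone on the feasible set, the extension asked for in [23] is possible in all Banach spaces exactly when $q<4$. In that range the mapping itself supplies the weak compactness. Polynomial bounds that are uniform over all spaces hold only for $q=2$, so for $q>2$ no choice of inertia or step sizes can provide them.

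Our upper bound for $2<q<4$ comes from a compactness argument and is not explicit. The exact growth of $\mathcal N_q(\kappa,\varepsilon)$ in this range remains open.
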